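# Efficient Causal Discovery with Missing Interventions: The Price of Acyclicity in Positive Bounded-Degree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When every variable has been intervened on, a causal graph can be learned without enforcing acyclicity. We study how much of this efficiency survives when some interventions are missing. We consider discrete, acyclic, causally sufficient models on $N$ variables, with bounded total degree and conditional probabilities bounded below. We assume neither faithfulness nor a minimum edge strength. The task is to output an acyclic model that approximates all observed regimes.

Let $s$ be the size of the largest connected group of unintervened variables. For $s=1$, every variable can choose its parents on its own. For $s=2$, no rule of constant radius suffices, but a greedy algorithm keeps the true in-degree bound in polynomial time. For $s=3$, keeping that bound is NP-hard.

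Our main result concerns interventions that are missing independently with probability $\rho$, where $N^{-\gamma_0}\le\rho\le\rho_0$ for small constants $\gamma_0,\rho_0$. At accuracy $1/N$, the smallest output in-degree attainable in polynomial time is $\Theta(\log N/\log(1/\rho))$, although the true in-degree is constant. The computational lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$ and hold for suitable constant degree and positivity bounds.

## 1 Introduction

Causal structure learning would split into one regression problem per variable if the chosen parent sets did not have to form an acyclic graph. Continuous-optimization methods usually handle this requirement with a global constraint (Zheng et al., 2018; Brouillard et al., 2020). Lippe et al. (2022) showed that interventions can take the place of the constraint. Their method ENCO scales to a thousand variables and has a convergence guarantee under conditions on the distributions.

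That guarantee needs interventions on all variables, or on all but one. Large perturbation screens rarely meet this requirement. Lippe et al. test their method on randomly chosen subsets of targets and leave guarantees for that setting open. Behind this lies a question about all algorithms: *how many interventions can be missing before acyclicity becomes expensive again?*

We study this question for discrete, causally sufficient models of bounded total degree whose table entries are bounded below. Our contributions are the following.

1. **No constraint.** If no two unintervened variables are adjacent, each mechanism follows from regressions of its own variable alone. For randomly missing targets, rules of constant radius work with $o(\sqrt N)$ missing interventions and fail with $\omega(\sqrt N)$ (Theorem 1).
2. **Cheap acyclicity.** A greedy algorithm keeps the true in-degree bound in polynomial time when the unintervened components have at most two variables. With a little enumeration it tolerates $O(N^{2/3})$ randomly missing interventions (Theorem 2).
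3. **Hardness.** For suitable constant bounds, the same task is NP-hard with components of three variables. It is also NP-hard with $N^{1-\gamma}$ randomly missing interventions, for each fixed $\gamma\in(0,1/6)$ (Theorem 3).
4. **A tight law.** For missing rates $N^{-\gamma_0}\le\rho\le\rho_0$, output in-degree $O(\log N/\log(1/\rho))$ is attainable in polynomial time. For suitable constant bounds and accuracy $1/N$, this order is optimal unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

Thus intervening on a random fraction of the variables, even a fraction tending to one, does not make sparse causal discovery tractable in the worst case. The main difficulty in proving this is that an intervention reveals the mechanism of its target. A hard instance must stay hard after almost all of its solution has been disclosed, at positions drawn after the model is fixed.

## 2 Background and Related Work

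### 2.1 Causal graphical models

A causal graphical model consists of a directed acyclic graph (DAG) $G$ on $V=\{1,\dots,N\}$, finite alphabets $\Sigma_j$, and tables $p_j(x_j\mid x_{\mathrm{pa}(j)})$. Its observational distribution is $P=\prod_jp_j$. Intervening on a set $S$ replaces the tables of $S$ by uniform distributions. We write $P^S$ for the result, and $P^t$ when $S=\{t\}$.

The *family* of $j$ is $\{j\}\cup\mathrm{pa}(j)$. The *moral graph* joins any two members of a family, and the neighbors of $j$ in it form its *Markov blanket*. For a positive function $f$, let $\mathrm{osc}_v(f)$ be the largest change in $\log f$ caused by changing $x_v$ alone. The *strength* of an edge $v\to j$ is $\mathrm{osc}_v(p_j)$.

### 2.2 Causal structure learning

**Methods based on faithfulness.** If all relevant dependencies have a known minimum strength, independence tests find the Markov equivalence class of a bounded-degree graph in polynomial time (Spirtes et al., 2000). Such margins are restrictive (Uhler et al., 2013). Under faithfulness, interventions mainly serve to orient edges (Hauser and Bühlmann, 2012), and vertex covers describe which targets suffice (Choo et al., 2022). Chevalley et al. (2025) bound the errors in a causal order learned from random targets, under an interventional form of faithfulness. Mazaheri et al. (2026) weaken that assumption and use interventions on several variables at once.

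**Hardness results.** Chickering et al. (2004) proved that finding a Bayesian network with few parameters is NP-hard, for distributions generated with hidden variables. Bhattacharyya et al. (2024) extended this to a promise version in which such a network exists. These are the closest lower bounds to ours, and both concern the exact representation of an observational distribution. In our setting nothing is hidden, almost all variables are intervened on, and the output may be approximate and much denser than the truth.

**Borrowed techniques.** Our estimation step follows Abbeel et al. (2006) and Bresler et al. (2013). The kernel $Q$ below is the factor used by Tian and Pearl (2002). The greedy step is analogous to feasibility testing for AND/OR precedence constraints (Möhring et al., 2004). Our reductions use additive secret sharing in the style of Kilian's (1988) randomization of branching programs. Bennett et al. (2016) study NP-hardness under random deletions from an instance, whereas here random parts of the solution are revealed.

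## 3 Efficient Causal Discovery with Missing Interventions

### 3.1 Scope and assumptions

Let $\mathcal C(d,\Delta,\alpha)$ be the class of models with in-degree at most $d$, total degree at most $\Delta$, and all table entries at least $\alpha$. These three numbers are known constants, and asymptotic notation may depend on them. Alphabets have between $2$ and $1/\alpha$ values. All variables are observed.

The learner is given a target set $T\subseteq V$. It can sample from $P$ and from $P^t$ for each $t\in T$. We call these distributions the *regimes*. An **$\varepsilon$-fit** is an acyclic model whose corresponding distributions are each within total variation distance $\varepsilon$ of the regimes. A fit is the natural target, since with missing interventions the graph need not be identifiable.

Write $U=V\setminus T$. A *component* is a connected component of the skeleton of $G[U]$, and $s$ is the largest size of a component. Interventions are *missing at rate $\rho$* if the model is fixed first and each variable then enters $U$ independently with probability $\rho$. We take $\rho=\rho(N)$ to be efficiently computable. A learner must succeed with probability at least $2/3$ on every model of the class. This probability includes the draw of $U$ when $U$ is random.

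### 3.2 Overview

Like ENCO, our algorithm has a distribution stage and a graph stage. Here each runs once.

**Distribution fitting** uses the identities

$$
P=|\Sigma_t|\,p_t\,P^t\quad(t\in T),\qquad
Q(x_U\mid x_T):=\prod_{u\in U}p_u=\frac{P}{\prod_{t\in T}p_t}.\tag{1}
$$

The regimes therefore determine the tables of the targets and the kernel $Q$, and are determined by them. The kernel is a product over components. What remains open is how to factorize it within each component.

**Graph fitting** builds an order from last to first. An unintervened variable can be removed once it has no remaining intervened child, and it is then summed out of its kernel. A target can be removed once no remaining table or kernel depends on it. Earlier removals may disagree with the true order. Nevertheless, the remaining variable that is last in the true order can always be removed, so the procedure never backtracks.

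### 3.3 Learning without acyclicity constraints

A *local rule of radius $k$* chooses a table for each variable $j$ separately. It sees $T$, the set of variables within distance $k$ of $j$ in the moral graph, and their exact joint law in every regime. The variables may share random bits. No step checks the result for cycles.

**Theorem 1.**

*(a) If $s\le1$, a local rule of radius one returns all true tables of a model in $\mathcal C(d,\Delta,\alpha)$. From samples, distribution fitting alone gives an $\varepsilon$-fit in time $\mathrm{poly}(N,1/\varepsilon)$, with probability at least $1-1/N$. Its graph is a subgraph of $G$ and contains every edge of strength above $\varepsilon$. At missing rate $\rho=o(N^{-1/2})$, we have $s\le1$ with probability $1-o(1)$.*

*(b) Let $\rho\le1/2$ and $\rho\sqrt N\to\infty$. For every local rule of constant radius, there are models in $\mathcal C(2,3,1/16)$ on which it returns a $1/320$-fit with probability $o(1)$. The same holds for a suitable fixed $U$ with $s=2$.*

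The rule in (a) is explicit. Let $f_j$ and $f_j^t$ be the conditional laws of $X_j$ given all other variables under $P$ and $P^t$. Then

$$
p_t\propto\frac{f_t}{f_t^t}\quad(t\in T),\qquad
p_u\propto f_u\prod_{t\in T}\frac{f_u^t}{f_u}\quad(u\in U),\tag{2}
$$

normalized over the variable's own value.

### 3.4 Guarantees for fewer interventions

**Theorem 2.** *For every model in $\mathcal C(d,\Delta,\alpha)$ and every $T$, with probability at least $1-1/N$, one can compute*

*(a) an $\varepsilon$-fit of in-degree at most $d\max(s,1)$, in time $2^{O(s)}\mathrm{poly}(N,1/\varepsilon)$;*

*(b) an $\varepsilon$-fit of in-degree at most $d$, in that time multiplied by $\prod_C|C|!$, where $C$ ranges over the components with at least three variables.*

*Both outputs satisfy $|\log\hat P^S(x)-\log P^S(x)|\le\varepsilon$ for all $x$ and all $S\subseteq T$. The time in (b) is polynomial if $s\le2$. It is polynomial with probability $1-o(1)$ at missing rate $\rho=O(N^{-1/3})$.*

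The output thus predicts every joint intervention on the targets. Pairs are easy for a simple reason. Either both orders of a pair respect the in-degree bound, and the greedy step may choose freely, or only one does, and it is the true one.

## 4 Limits of Efficient Causal Discovery

### 4.1 Keeping the in-degree bound

With three variables, the in-degree bound can require that at least one of two variables precede the third. The data can also require that at least one of two variables follow a target. Together, these two kinds of choice are hard.

**Theorem 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner finds an $(\alpha/20)$-fit of in-degree at most $d$ for $\mathcal C(d,\Delta,\alpha)$ in either of the following settings:*

*(a) under the promise $s\le3$, with $d=5$ and suitable constants $\Delta,\alpha$;*

*(b) at missing rate $\rho=N^{-\gamma}$, for any fixed $\gamma\in(0,1/6)$, with suitable constants $d,\Delta,\alpha$ depending on $\gamma$.*

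### 4.2 The price of randomly missing interventions

Theorem 2(a) avoids this hardness by allowing more parents. Our main result shows that the number it uses is optimal up to a constant factor. Put

$$
\Lambda=\frac{\log N}{\log(1/\rho)}.
$$

**Theorem 4.**

*(a) For any $\mathcal C(d,\Delta,\alpha)$ and any missing rate $\rho\le(e\Delta)^{-2}$, an $\varepsilon$-fit of in-degree at most $d\max(4\Lambda,1)$ can be found in time $\mathrm{poly}(N,1/\varepsilon)$, with probability at least $1-2/N$.*

*(b) There are absolute constants $d,\Delta,\alpha,c,\gamma_0>0$ such that the following holds for every missing rate with $N^{-\gamma_0}\le\rho\le2^{-8}$. We have $c\Lambda\ge d$, and unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner finds a $(1/N)$-fit of in-degree at most $c\Lambda$ for $\mathcal C(d,\Delta,\alpha)$.*

For small fixed $\gamma$, omitting $N^{1-\gamma}$ random interventions therefore costs in-degree $\Theta(1/\gamma)$. Omitting a small constant fraction costs $\Theta(\log N)$.

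The proof splits each binary choice of a hard instance into many random shares. It stores each share in the factorization of a gadget with $O(\Lambda)$ variables. For each choice, some gadget escapes all interventions, so the revealed mechanisms say nothing about the solution.

**Remark.** The reductions use only a topological order of the output. They therefore also apply to methods that return just a DAG on which a fit exists.

Faithfulness without a margin does not remove the hardness. For discrete models on any DAG, the unfaithful parameters have measure zero (Meek, 1995). After halving $\alpha$, we can make each hard model faithful by changing its tables by at most $2^{-N}$. This changes the law of polynomially many samples by $o(1)$, and the accuracy bounds in the proofs have room for the change.

## 5 Conclusion

In positive bounded-degree models, the cost of acyclicity is governed by the connected groups of unintervened variables. Isolated variables need no coordination, pairs need a greedy global step, and triples can encode NP-hard problems. For randomly missing interventions in the range of Theorem 4, an efficient learner pays with $\Theta(\log N/\log(1/\rho))$ parents in the worst case, unless $\mathrm{NP}=\mathrm{RP}$.

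**Limitations.** Our algorithms need positivity, bounded total degree and causal sufficiency, and their polynomial bounds are not optimized. We do not analyze the gradient dynamics of ENCO itself. The lower bounds concern worst-case models and DAG outputs, and the constants in Theorem 4(b) are far from practical. For keeping exactly the in-degree bound $d$, the range between $N^{2/3}$ and $N^{5/6}$ randomly missing interventions remains open.

## Appendix A: Guarantees for the Algorithm

Let $\varepsilon\le1$ and $\delta=\varepsilon/(6N^2)$. Fix a default value $0$ in every alphabet. Fix also a topological order of $G$, which we call the *true order*.

### A.1 Distribution fitting

**Lemma A.1.** *With probability at least $1-1/N$, in time $2^{O(s)}\mathrm{poly}(N,1/\delta)$, one can compute:*

1. *for each $t\in T$, a table $\hat p_t$ that uses only true parents of $t$, with $|\log(\hat p_t/p_t)|\le\delta$;*
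2. *a partition of $U$ into blocks $K$, each contained in a component;*
3. *positive kernels $\kappa_K(x_K\mid x_T)$ that use only intervened parents of that component, such that $\hat Q=\prod_K\kappa_K$ satisfies $|\log(\hat Q/Q)|\le\delta$.*

*Proof.* In every regime, each configuration of $n$ variables has probability at least $\alpha^n$. By Hoeffding's inequality, $O(\eta^{-2}\log N)$ samples per regime estimate all conditionals of one variable given at most $2\Delta^2$ others within $\eta$, with the stated probability.

Fix a regime and a variable $j$. Search for a set $A\not\ni j$ of size at most $\Delta^2$ such that adding any $\Delta^2$ or fewer further variables changes the estimated conditional of $X_j$ by at most $2\eta$. The Markov blanket has size at most $\Delta^2$ and passes this test. For any set that passes, adding the blanket shows that its estimate is within $3\eta$ of the full conditional of $X_j$. Full conditionals are at least $\alpha^{\Delta+1}$, so for small $\eta$ their logarithms are known within $O(\eta)$.

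Every function $F$ of $x$ has the expansion $F=\sum_AF_A$, where

$$
F_A(x_A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(x_B,0_{V\setminus B}).
$$

The term $F_A$ vanishes if $F$ does not depend on some variable of $A$. Hence, for $j\in A$, the $A$-term of a regime's log-probability equals the $A$-term of the log full conditional of $X_j$. By (1), we obtain all terms of $\log p_t$ and $\log Q$ with $1\le|A|\le d+1$, within a known error $\eta'=O(N\eta)$ in the maximum norm. Larger terms vanish.

Discard every estimate of norm at most $\eta'$. Each retained term is truly nonzero. Its index set therefore lies in the family of $t$ in the case of $\log p_t$, and in the family of some $u\in U$ in the case of $\log Q$. Each function has $O(N)$ nonzero terms, each now with error at most $2\eta'$.

Exponentiate the retained sums and normalize over $x_t$ and $x_U$, respectively. This gives $\hat p_t$ and $\hat Q$ with logarithmic error $O(N^2\eta)$. Choose $\eta$ to make this at most $\delta$.

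Finally, join two variables of $U$ if they occur in a common retained term of $\log Q$, and let the blocks be the connected parts. Then $\hat Q$ factorizes over blocks, and it can be normalized block by block. The unintervened members of the family of $u\in U$ lie in one component, which gives the remaining claims. Each kernel has at most $(d+1)s$ arguments. ∎

**Proof of Theorem 1(a).** As a function of $x_j$, the ratio $f_j/f_j^t$ is proportional to $p_t$, by (1). This gives the first formula in (2). It also shows that the right side of the second is proportional, in $x_u$, to $Q$. If $s\le1$, the only factor of $Q$ that involves $x_u$ is $p_u$. All conditionals in (2) are determined by the laws on the ball of radius one.

With samples, the blocks are singletons. The tables $\hat p_t$ and $\kappa_{\{u\}}$ use only true parents, so their graph is acyclic. They reproduce every regime with logarithmic error at most $(N+1)\delta\le\varepsilon$, which also bounds the total variation distance. Each is within a factor $e^{\pm\delta}$ of the true table, so it must use every parent of strength above $2\delta$. Lastly, $\Pr(s\ge2)\le dN\rho^2$. ∎

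### A.2 Graph fitting

For $B\subseteq K$, let $\kappa_B$ be the marginal of $\kappa_K$ on $B$, with $\kappa_\emptyset=1$. Define the marginals $Q_B$ and $\hat Q_B$ likewise for $B\subseteq U$. Summation preserves multiplicative bounds. Hence $|\log(\hat Q_B/Q_B)|\le\delta$, and taking marginals does not increase $\mathrm{osc}_t$ for $t\in T$. For $B\subseteq K$ we have $\hat Q_B=\kappa_B$.

For $u\in B$, define a table $\hat p_{u,B}$ as follows. Start from $\kappa_B/\kappa_{B\setminus u}$, and freeze at $0$ every argument $v\ne u$ in which this ratio has $\mathrm{osc}_v\le4\delta$. The result is normalized, and it is within a factor $e^{\pm4N\delta}$ of the ratio.

**Algorithm 1.** The input consists of the estimates of Lemma A.1 and prescribed orders on some of the blocks. Start with $R=V$. While $R$ is nonempty, find $v\in R$ such that:

1. $v$ is not a parent in $\hat p_t$ for any $t\in T\cap R$;
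2. if $v\in T$, then $\mathrm{osc}_v(\kappa_{K\cap R})\le2\delta$ for every block $K$;
3. if $v$ lies in a block $K$ with a prescribed order, then $v$ is last in $K\cap R$.

Assign to $v$ the table $\hat p_v$ if $v\in T$, or $\hat p_{v,K\cap R}$ if $v\in K$. Then delete $v$ from $R$. Fail if there is no such $v$.

**Lemma A.2.** *A completed run returns an acyclic model with $|\log(\hat P^S/P^S)|\le\varepsilon$ for all $S\subseteq T$. If all prescribed orders agree with the true order, the run completes.*

*Proof.* We first check that the parents of each variable are still in $R$ when it is deleted. For targets, this is rule 1. For $u\in K$, put $B=K\cap R$. Its unintervened parents lie in $B$. A target $t$ deleted earlier had $\mathrm{osc}_t(\kappa_{B'})\le2\delta$ for some $B'\supseteq B$. Thus $\mathrm{osc}_t(\kappa_B/\kappa_{B\setminus u})\le4\delta$, and $t$ is frozen. So the output is acyclic.

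Before freezing, the ratios in a block telescope to $\kappa_K$. The total logarithmic error is therefore at most $N\delta+\delta+4N^2\delta\le\varepsilon$.

For completion, let $v$ be the last member of $R$ in the true order. Rules 1 and 3 hold. If $v\in T$, then $Q_{K\cap R}$ is a marginal of the product of the tables $p_u$, $u\in U$, that precede $v$. It does not depend on $x_v$, so rule 2 holds. ∎

**Lemma A.3.** *If $B$ is an initial segment of $K$ in the true order, with last element $u$, then $\hat p_{u,B}$ uses only true parents of $u$.*

*Proof.* Let $A$ be the initial segment of $U$ that ends at $u$. Then $Q_A/Q_{A\setminus u}=p_u$. Since $\hat Q$ is a product over blocks, $\hat Q_A/\hat Q_{A\setminus u}=\kappa_B/\kappa_{B\setminus u}$. This ratio is thus within $e^{\pm2\delta}$ of $p_u$, so every non-parent is frozen. ∎

### A.3 Proofs of Theorems 2 and 4(a)

**Theorem 2(a).** Prescribe no orders. The parents of $u$ lie in its component $C$ or among the intervened parents of $C$. At most $d|C|$ edges end in $C$, and at least $|C|-1$ of them also start in $C$. So $u$ has at most $d|C|$ parents.

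**Theorem 2(b).** Call an order of a block *admissible* if all tables $\hat p_{u,B}$ along its initial segments have at most $d$ parents. The true order is admissible by Lemma A.3.

For a block of size two with only one admissible order, prescribe that order, which is the true one. For the other blocks of size at most two, every order is admissible and we prescribe nothing. For the larger blocks, try all combinations of admissible orders. Blocks refine components, so the number of combinations is at most the stated product. Every completed run has in-degree at most $d$, and some run completes by Lemma A.2.

**Random targets.** We use the standard bound that a graph of degree at most $\Delta$ has at most $N(e\Delta)^j$ connected vertex sets of size $j$.

If $\rho=O(N^{-1/3})$, then with probability $1-o(1)$ no component has four or more variables. By Markov's inequality, with probability $1-o(1)$ at most $\log N$ components have three. The product in Theorem 2(b) is then at most $6^{\log N}$.

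If $\rho\le(e\Delta)^{-2}$, then $\Pr(s\ge j)\le N\rho^{j/2}$. Since $\rho^\Lambda=1/N$, we get $\Pr(s>4\Lambda)\le1/N$. As $\Lambda=O(\log N)$, Theorem 4(a) follows from Theorem 2(a). ∎

## Appendix B: Proofs of the Lower Bounds

The proofs have three steps.

- **Step 1** builds models from small independent pieces and derives the order relations that any fit must respect (B.1). This already rules out local rules (B.2).
- **Step 2** hides the solution of an NP-hard ordering problem from the interventions (B.3).
- **Step 3** implements that problem, first with small gadgets (B.4) and then with gadgets that withstand a large in-degree (B.5).

### B.1 Product models

A *piece* is a small causal model whose nodes we call *coordinates*. A *product model* consists of independent pieces, with the coordinates of each piece assigned to distinct variables. A variable is the tuple of its coordinates, and its table is the product of their tables. Intervening on a variable makes its coordinates uniform, and the pieces stay independent. We pad to $N$ variables with isolated uniform bits.

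The following pieces have coordinates in $\{\pm1\}$. Within a piece, $z_v$ denotes the coordinate held by variable $v$.

- A **parity piece** has independent uniform inputs and one output. The output equals the product of the inputs with probability $3/4$. The joint law is proportional to $1+\frac12\prod_vz_v$, whichever coordinate is the output.
- A **copy** $v\to w$ is a parity piece with one input.
- A **chain** $t\to a\to b$ has uniform $z_t$, and each step keeps the sign with probability $3/4$. Its *reversed form* has the same law. It draws $z_t$, then $z_b$ given $z_t$, and then $z_a$ given both.

**Lemma B.1.** *Consider an $\varepsilon$-fit of a product model in $\mathcal C(d,\Delta,\alpha)$, with $\varepsilon\le\alpha/20$. Let $\prec$ be a topological order of the fit, and let $t\in T$.*

*(a) If $t$ holds an input of a parity piece, another variable of that piece comes after $t$.*

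*(b) If there is a copy $v\to t$, then $v\prec t$.*

*(c) If there is a chain $t\to a\to b$ in either form, and $b\prec a$, then $t$ is a parent of $b$ in the fit.*

*In particular, $\prec$ respects every copy that has an intervened endpoint.*

*Proof.* For a function bounded by $C$, the expectations under a regime and under its fit differ by at most $2C\varepsilon$. Note that $\varepsilon\le1/40$.

(a) Under $\hat P^t$, the variable $X_t$ is uniform and independent of its predecessors. If $t$ were last, the product of the signs would have mean $0$. Under $P^t$ it has mean $1/2$.

(b) Suppose that the fitted table $\hat p_t$ does not use $v$, and put $F=z_vz_t|\Sigma_t|\hat p_t$. Under $P^t$, the sign $z_v$ is uniform and independent of all other coordinates, so $\mathbb E_{P^t}F=0$. Applying (1) to the fit gives $\mathbb E_{\hat P^t}F=\mathbb E_{\hat P}[z_vz_t]\ge\frac12-2\varepsilon$. But $|F|\le1/\alpha$, so the two expectations differ by at most $1/10$.

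(c) Since $\mathbb E_{P^t}[z_tz_b]=1/4$, the argument of (a) gives $t\prec b$. Let $\mu$ be the mean of $z_b$ given the parents of $b$ in the fit. Then $\mathbb E_{\hat P}[z_t(z_b-\mu)]=0$. If $t$ is not among these parents, $\mu$ involves no coordinate of the chain. In that case $\mathbb E_P[z_t(z_b-\mu)]=1/4>4\varepsilon$, a contradiction. ∎

### B.2 Proof of Theorem 1(b)

Let $k$ be the radius. Take a parity piece on variables $a,b,t$, and three paths made of independent copies:

$$
a\to a_1\to\dots\to a_{k+1},\qquad b\to b_1\to\dots\to b_{k+1},\qquad t_{k+1}\to\dots\to t_1\to t.
$$

In version A, add a copy $a_{k+1}\to t_{k+1}$ and let $b$ hold the parity output. In version B, add a copy $b_{k+1}\to t_{k+1}$ and let $a$ hold it. Both versions lie in $\mathcal C(2,3,1/16)$.

Call this gadget *exposed* if $a$ and $b$ are its only unintervened variables. The rule then has the same input at $b$ in both versions.

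In version A, Lemma B.1 forces $a\prec t\prec b$. The proof of part (c), with the test function $z_az_t(z_b-\mu)$, shows that $t$ must be a parent of $b$. In version B, the lemma forces $b\prec t$, so $t$ cannot be a parent of $b$.

Take $\Omega(N)$ disjoint gadgets with independent uniform versions. Each is exposed with probability at least $2^{-(3k+4)}\rho^2$. Given $U$ and the rule's random bits, the decisions in exposed gadgets are wrong independently with probability $1/2$. The average success probability is therefore $\exp(-\Omega(N\rho^2))$, and some choice of versions does no better. For the statement with fixed $U$, expose every gadget. ∎

### B.3 Hiding a solution from the interventions

An *ordering system* has a set of *points* and constraints of three kinds:

$$
\text{arc: } y<y',\qquad \text{MIN: }\min(y_0,y_1)<o,\qquad \text{MAX: } o<\max(y_0,y_1).
$$

A solution is a linear order that satisfies them. Putting a MIN or MAX constraint in *state* $i$ selects the arc $y_i<o$ or $o<y_i$, respectively. A solution exists exactly when some choice of states makes the given and selected arcs acyclic.

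The Betweenness problem asks for a linear order in which, for each given triple $(a,b,c)$, the element $b$ lies between $a$ and $c$. It is NP-complete (Opatrny, 1979). Each triple amounts to $\min(a,c)<b<\max(a,c)$, so it gives an ordering system. We transform this system twice.

**Splitting.** Replace each point by a path of arcs, with one copy of the point per occurrence. Occurrences on the larger side of a constraint come first on the path. An old solution gives a new one by placing the copies consecutively. A new solution gives an old one by keeping the last larger-side copy, or the first copy if there is none. Each point now occurs in one MIN or MAX constraint.

**Ladders.** Replace each constraint $\min(y_0,y_1)<o$ by

$$
\min(y_0^{l-1},y_1^{l-1})<y_i^l\quad(i=0,1;\ l=1,\dots,L),\qquad y_0^L<o,
$$

where $y_i^0=y_i$ and the other points $y_i^l$ are new. Treat MAX constraints in the mirrored way. These constraints imply the one they replace. Every point now occurs in at most four constraints, and on the larger side of at most three.

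The two constraints at level $l$ form a *rung*. A *share* $\sigma_l\in\{0,1\}$ puts the $i$-th constraint of the rung in state $i\oplus\sigma_l$. The selected arcs of a ladder then form two disjoint paths. One connects $o$ with $y_{\sigma_1\oplus\dots\oplus\sigma_L}$. The other has a loose end and lies on no cycle. Thus, given an acyclic choice of the old states, any shares with these sums select an acyclic graph.

An *implementation* of the laddered system is a polynomial-time construction of pieces with three properties.

- **(I1)** Each MIN or MAX constraint has its own set of *core* variables. Its state does not affect the law of any piece, and it affects only the tables of its core.
- **(I2)** If the given and selected arcs are acyclic, the product model lies in $\mathcal C(d,\Delta,\alpha)$.
- **(I3)** For certain sets $U$, called *good*, a topological order of any $\varepsilon$-fit of in-degree at most $D$ yields a solution in polynomial time.

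Call $U$ *hiding* if every ladder has a rung whose two cores lie in $U$.

**Lemma B.2.** *Suppose that every sufficiently large Betweenness instance has an implementation with $N$ polynomial in its size. Suppose that $U$ is drawn independently of the states, and is good and hiding with probability at least $0.9$. Then a polynomial-time learner for $\varepsilon$-fits of in-degree at most $D$ implies $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Draw $U$, and reject if it is not hiding. In each ladder, mark the first rung whose cores lie in $U$. Give the marked rungs share $0$, and give all other rungs independent uniform shares. Answer the learner's requests by sampling the pieces separately, which is possible even if their union has a cycle. Stop the learner at its time bound. Accept only if the order decoded by (I3) solves the instance. Unsolvable instances are never accepted.

For a solvable instance, fix an acyclic choice of states. Consider the random model whose shares are uniform subject to having these sums. By (I2) it lies in the class, and it is independent of $U$. So the learner succeeds on it with probability at least $2/3$.

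Given a hiding $U$, the unmarked shares of this model are independent and uniform. By (I1), the marked shares affect no regime. The learner therefore has the same view as in our simulation. We accept with probability at least $2/3-0.1>1/2$. ∎

### B.4 Proof of Theorem 3

Fix an integer $r\ge1$ and put $d=D=3r+2$. Each point becomes a variable. A *link* from $v$ to $v'$ consists of $r$ new variables $w$, each with copies $v\to w$ and $w\to v'$. The constraints are implemented as follows.

**Arc.** Use a link.

**MAX.** The core is $\{a_0,a_1\}$, with a link from $a_i$ to $y_i$ for each $i$. Add $r$ variables $t$, each with a copy $o\to t$ and a parity piece on $(t,a_0,a_1)$. In state $i$, the variable $a_i$ holds all the parity outputs.

**MIN.** The core is $\{a_0,a_1,b\}$, with links from $y_i$ to $a_i$ and from $b$ to $o$. For each $i$, add $2r+1$ variables $t$, each with a chain $t\to a_i\to b$. In state $i$, the chains through $a_{1-i}$ take their reversed form.

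Property (I1) holds by construction. For (I2), consider state $i$. The variable $a_{1-i}$ has no parents in a MAX gadget and no children in a MIN gadget. Each gadget is thus acyclic and connects points only along its selected arc.

A point has at most $3r$ parents. The largest in-degree is that of $a_{1-i}$ in a MIN gadget, namely $r+(2r+1)+1=d$. Every variable holds $O(r)$ coordinates, so $\Delta$ and $\alpha$ depend only on $r$.

Call $U$ good if it contains fewer than $r$ of the variables $w$ in each link, and fewer than $r$ of the variables $t$ in each gadget. We check (I3) with Lemma B.1.

- Every link has an intervened middle variable, so its endpoints are correctly ordered.
- In a MAX gadget, some intervened $t$ satisfies $o\prec t\prec a_i\prec y_i$ for some $i$.
- In a MIN gadget, suppose that $b$ precedes both $a_0$ and $a_1$. Then $b$ has at least $2(2r+1)-(r-1)=d+1$ parents, which is not allowed. Hence $y_i\prec a_i\prec b\prec o$ for some $i$.

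For part (a), take $r=L=1$ and let $U$ be the union of the cores. This set is good and hiding, and its components are the cores.

For part (b), take $r>1/\gamma$ and $L=\lceil N^{(1+6\gamma)/2}\rceil$. An instance of size $n$ needs $O(nL)$ variables, which is at most $N$ when $N$ is a large enough power of $n$. The set $U$ fails to be good with probability $O(N\rho^r)=o(1)$. A rung has at most six core variables, so $U$ fails to be hiding with probability $O(n)e^{-L\rho^6}=o(1)$.

Lemma B.2 completes both parts. ∎

### B.5 Proof of Theorem 4(b)

A graph is *$\theta$-joined* if any two vertex sets, each containing at least a $\theta$-fraction of the vertices, have an edge between them. The sets may overlap. For every fixed even degree $g\ge4$ and all sufficiently large sizes, Alon (2021) constructs in polynomial time $g$-regular graphs whose nontrivial eigenvalues are at most $2\sqrt{g-1}+1$ in absolute value. By the expander mixing lemma, these graphs are $\theta$-joined once $g$ is large in terms of $\theta$.

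**Parameters.** Let $g$ be such a degree for $\theta=1/10$. Set

$$
c_0=g+4,\qquad \theta=\frac1{2g+10},\qquad m=10\Big\lfloor\frac{\Lambda}{20c_0}\Big\rfloor,\qquad m'=64c_0gm,\qquad D=\frac m{10}.
$$

We have $\Lambda\ge1/\gamma_0$. For small $\gamma_0$, the number $m$ is therefore large, and $\Lambda/(4c_0)\le m\le\Lambda/(2c_0)$. Consequently

$$
\rho^{c_0m}\ge N^{-1/2},\qquad m'\ge16\Lambda,\qquad D\ge c\Lambda\ \text{ for } c=\frac{1}{40c_0}.\tag{3}
$$

Let $\Gamma=([m],E)$ be $g$-regular and $\frac1{10}$-joined. Let $\Gamma'$ be a $\theta$-joined graph of constant degree on $[m']$.

**A piece with two sparse factorizations.** For $h\in\{\pm1\}^m$ and $\xi\in\{-1,0,1\}^E$, define

$$
\pi(h,\xi)=2^{-m}\prod_{e=uv\in E}\frac{1+\frac12\xi_eh_uh_v}{3}.
$$

Draw $h^0$ uniformly, and draw $\xi$ from $\pi(\xi\mid h^0)$. Then perform one Gibbs sweep: for $v=1,\dots,m$, draw $h^1_v$ from $\pi_v(\cdot)=\pi(\cdot\mid h^1_{<v},h^0_{>v},\xi)$. We call $(h^0,\xi,h^1)$ the *sweep piece*.

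Detailed balance at step $v$ reads

$$
\pi(h^1_{<v},h^0_{\ge v},\xi)\,\pi_v(h^1_v)=\pi(h^1_{\le v},h^0_{>v},\xi)\,\pi_v(h^0_v).
$$

Multiplying over $v$ and cancelling gives the classical reversal identity

$$
\pi(h^0,\xi)\prod_v\pi_v(h^1_v)=\pi(h^1,\xi)\prod_v\pi_v(h^0_v).\tag{4}
$$

The left side is *state 0*. The right side is *state 1*: it draws $h^1$, then $\xi$, and then $h^0_m,\dots,h^0_1$. In both states the degrees are $O(g)$, and the table entries are bounded below in terms of $g$.

The next lemma shows that an order which postpones most of both $h^0$ and $h^1$ needs many parents. For a set $R$ of variables, call $v\in[m]$ *late* if the variables holding $h^0_v$ and $h^1_v$ are outside $R$, while those holding $\xi_e$ are in $R$ for all edges $e$ at $v$.

**Lemma B.3.** *Let a product model contain a sweep piece. Let $\hat P$ be the observational law of an acyclic model of in-degree at most $D$, and let $R$ be an initial segment of one of its topological orders. If at least $m/2$ vertices are late, then $\|\hat P-P\|_1\ge2^{-c_0m}$.*

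*Proof.* We first find a long cycle of late vertices, using the depth-first search argument of Ben-Eliezer et al. (2012). Run the search on the subgraph of $\Gamma$ induced by the late vertices. At some time, the finished and the unvisited vertices are equally many. No edge joins these two sets, so each has fewer than $m/10$ vertices. The stack is then a path on more than $3m/10$ vertices. Some edge joins its first $m/10$ vertices to its last $m/10$. This closes a cycle $Z$ of length $\ell$, with $D+2\le\ell\le m$.

Let $\mathcal E$ be the event that $\xi_e\ne0$ on the edges of $Z$, and $\xi_e=0$ on all other edges that touch $Z$. It is determined by $x_R$. Each $\xi_e$ vanishes independently with probability $1/3$, so $P(\mathcal E)\ge3^{-gm/2}$.

Split $\mathcal E$ into *fibers* by fixing all of $x_R$ except the $\ell$ signs $\xi_e$, $e\in Z$. On $\mathcal E$, each factor on the left of (4) involves either only coordinates on $Z$ or none of them. Summing $h^1$ over $Z$ in reverse sweep order removes the factors $\pi_v$ with $v\in Z$. Summing $h^0$ over $Z$ then leaves a multiple of $1+2^{-\ell}\prod_{e\in Z}\xi_e$. On a fiber of mass $w$ we therefore have

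$$
P(x_R)=w2^{-\ell}\Big(1+2^{-\ell}\prod_{e\in Z}\xi_e\Big).\tag{5}
$$

Call a sign pattern even or odd according as its product is $+1$ or $-1$. Since $R$ is an initial segment, $\hat P(x_R)$ is a product of tables. Each table involves at most $D+1<\ell$ variables, so it ignores one of the signs. Flipping that sign pairs the even patterns with the odd ones. On every fiber it follows that

$$
\prod_{\text{even}}\hat P(x_R)=\prod_{\text{odd}}\hat P(x_R).\tag{6}
$$

Suppose that $|\hat P(x_R)-P(x_R)|<w4^{-\ell}$ throughout a fiber. By (5), $\hat P$ would be above $w2^{-\ell}$ on all even patterns and below it on all odd ones. This contradicts (6). Summing over the fibers gives

$$
\|\hat P-P\|_1\ge4^{-m}3^{-gm/2}\ge2^{-c_0m}.\qquad∎
$$

**Implementation.** Each point $y$ becomes a *bundle* of $m'$ variables, indexed by $[m']$. For any bundle $A$ whose size divides $m'$, fix a map $\phi:[m']\to A$ whose preimages have equal size. We write $y\Rightarrow A$ for the following construction: for every ordered pair $(l,l')$ adjacent in $\Gamma'$, add a copy from the $l$-th variable of $y$ to $\phi(l')$. We write $A\Rightarrow y$ for the same construction with the copies reversed.

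**Arc $y<y'$.** Use $y\Rightarrow y'$.

**MAX.** The core consists of bundles $A_0,A_1$ of size $m$, with $A_i\Rightarrow y_i$. For each $l\in[m']$, add a parity piece on the $l$-th variable of $o$ and the images of $l$ in $A_0$ and $A_1$. In state $i$, the outputs lie in $A_i$.

**MIN.** The core consists of bundles $H_0,\Xi,H_1$, of sizes $m$, $gm/2$ and $m$. They hold the coordinates $h^0,\xi,h^1$ of a sweep piece, whose state is that of the constraint. Add $y_i\Rightarrow H_i$ for each $i$, and $\Xi\Rightarrow o$.

Property (I1) follows from (4) and the symmetry of parity pieces. In state $i$, the bundle $A_{1-i}$ has no parents, and no edge leaves $H_{1-i}$. So each gadget is acyclic and connects points only along its selected arc.

Every variable holds a bounded number of coordinates, each of bounded degree. Hence (I2) holds with absolute constants $d,\Delta,\alpha$ that do not depend on $\gamma_0$. We decrease $\gamma_0$ if needed so that $c\Lambda\ge d$.

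**Decoding.** Call $U$ good if it contains fewer than $m'/4$ variables of each point's bundle. Take a $(1/N)$-fit of in-degree at most $D$, with $N$ large enough for Lemma B.1 to apply. Let $\tau(y)$ be the position, in a topological order of the fit, of the $(m'/2)$-th earliest variable of the bundle $y$. At least $m'/4$ intervened variables of the bundle lie at or before $\tau(y)$, and at least $m'/4$ lie at or after it.

By Lemma B.1, no copy with an intervened endpoint points backwards. Since $\Gamma'$ is $\theta$-joined and $\theta<1/4$, we obtain two facts:

- If $y\Rightarrow A$, less than a $\theta$-fraction of $A$ lies at or before $\tau(y)$.
- If $A\Rightarrow y$, less than a $\theta$-fraction of $A$ lies at or after $\tau(y)$.

We claim that $\tau$ solves the laddered system. The arcs follow from the first fact.

Suppose that a MAX constraint fails, so that $\tau(o)>\tau(y_0),\tau(y_1)$. Less than a $\theta$-fraction of each $A_i$ lies at or after $\tau(o)$. Since $2\theta<1/4$, some intervened variable of $o$ comes after both of its parity partners. This contradicts Lemma B.1(a).

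Suppose that a MIN constraint fails, so that $\tau(o)<\tau(y_0),\tau(y_1)$. Let $R$ be the set of variables before position $\tau(o)$. It contains fewer than $\theta m$ variables of each $H_i$, and it misses fewer than $\theta gm/2$ variables of $\Xi$. So fewer than $\theta(2+g)m\le m/2$ vertices fail to be late. Lemma B.3 and (3) give

$$
\|\hat P-P\|_1\ge2^{-c_0m}\ge\rho^{c_0m}\ge N^{-1/2}>2/N,
$$

which contradicts the accuracy of the fit. This proves (I3).

**Probability bounds.** For an instance of size $n$, take $N=n^4$ and $L=\lceil N^{2/3}\rceil$. The construction uses $O(nL\log N)$ variables, which is at most $N$ for large $n$.

Since $\rho\le2^{-8}$, a given bundle violates goodness with probability at most

$$
2^{m'}\rho^{m'/4}\le\rho^{m'/8}\le N^{-2}.
$$

So $U$ is good with probability at least $1-1/N$.

A rung has at most $2(2m+gm/2)=c_0m$ core variables. By (3), they all lie in $U$ with probability at least $N^{-1/2}$, independently across rungs. Hence $U$ fails to be hiding with probability $O(n)e^{-N^{1/6}}=o(1)$.

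Lemma B.2 now applies with $\varepsilon=1/N$ and $D\ge c\Lambda$, which proves Theorem 4(b). ∎
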